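\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sT}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Compression Does Not Strengthen Computationally Bounded Byzantine Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study compressed distributed learning when Byzantine worker machines may send arbitrary messages but run in polynomial time. There are $m$ workers with $n$ samples each, gradients in $\real^d$ have bounded covariance, and a fraction $\alpha<1/2$ of the workers is Byzantine. Under the decisional Diffie--Hellman assumption, for every constant $\eta>0$, we obtain the statistical error rate $\mathcal{O}(\frac{\alpha}{n}+d^{\eta}\frac{d^2}{Bmn})$ with $B$ bits per worker and iteration, where $d^\eta\le B\le d$ and $m$ exceeds $d$ by a logarithmic factor. The first term is the optimal price of robustness without compression. The second is, up to $d^\eta$, the optimal price of estimating a gradient from $B$-bit messages without an adversary. In particular, given enough workers, $d^\eta$ bits from each yield the optimal dimension-free error. Conversely, we prove that any efficient protocol with this guarantee implies one-way functions: if these do not exist, a polynomial-time attack forces error $\tilde\Omega(\alpha^2d/B)$ for $n=1$. The algorithm has two parts. The first is a spectral filter for adversaries that can corrupt only the input of the compressor, and works with any $\delta$-approximate compressor. The second reduces arbitrary efficient adversaries to such restricted ones by means of encrypted queries and succinct proofs.
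\end{abstract}

\section{Introduction}
\label{sec:intro}

Large learning problems are commonly solved by many \emph{worker machines}, which hold the data and report gradients to a central machine. In Federated Learning the workers are user devices, and this creates two difficulties. Their uplinks are slow, so gradients have to be compressed. They also cannot be trusted, so the central machine has to tolerate a fraction $\alpha$ of \emph{Byzantine} workers.

Each difficulty is well understood alone. Suppose that each of $m$ workers has $n$ samples, and that gradients in $\real^d$ have bounded covariance. Without compression, the optimal squared error is $\tilde\Theta(\frac\alpha n+\frac d{mn})$ \cite{zhu}, so the adversary's contribution does not depend on the dimension. Without an adversary, estimating a gradient from $B\le d$ bits per worker costs $\frac{d^2}{Bmn}$ \cite{braverman}. Together, however, the two difficulties reinforce each other. Compression makes honest messages noisy. Honest noise averages out, whereas Byzantine workers can imitate it and all push in one direction.

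Ghosh, Maity, Kadhe, Mazumdar and Ramchandran \cite{ghosh} asked when compression leaves the robust error rate unchanged. With norm based thresholding and a $\delta$-approximate compressor they obtain, for sub-exponential gradients, the rate $\tilde{\mathcal O}(d^2[\frac{\alpha^2}n+\frac{1-\delta}n+\frac1{mn}])$. Compression is free in this bound only if $\delta$ is close to $1$, and they leave the optimal dependence on $d$ open. They also introduce a \emph{restricted} adversary, which chooses the input of a trusted compression unit but cannot touch its output. Their rates for restricted and arbitrary adversaries have the same order.

We show that these two adversaries are in fact separated by almost the whole compression ratio $d/B$, provided the unit is randomized and can be asked several questions about one stored vector. We then show that the trusted unit is not needed: \emph{every polynomial-time adversary can be forced to behave like a restricted one}, using far fewer bits than it takes to describe a gradient.

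\vspace{2mm}
{\bf Our Contributions:} Our main result (Theorems~\ref{thm:efficient} and~\ref{thm:learning}) concerns Byzantine workers that collude, know all the data and send whatever they like, but are computationally bounded. Under the decisional Diffie--Hellman (DDH) assumption, for every constant $\eta>0$ and every $\alpha$ bounded away from $1/2$, we attain the rate
\begin{align}
\mathcal O\left(\frac{\alpha}{n}+d^{\eta}\,\frac{d^2}{Bmn}\right)\label{eqn:rate}
\end{align}
for smooth non-convex losses. The Byzantine term contains neither $d$ nor $B$, nor any logarithm. For mean estimation, \eqref{eqn:rate} is minimax optimal up to the factor $d^\eta$ in the second term. Against restricted adversaries we obtain $\mathcal O(\frac\alpha n)+\tilde{\mathcal O}(\frac d{\delta mn})$ from any $\delta$-approximate compressor, with no cryptography and no trade-off between $\delta$ and $\alpha$ (Theorems~\ref{thm:restricted} and~\ref{thm:learning}).

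We also prove that cryptography is necessary (Theorem~\ref{thm:necessity}). If one-way functions do not exist, every efficient protocol, however interactive, admits an efficient attack that causes error $\tilde\Omega(\alpha^2d/B)$ for $n=1$. For example, take mean estimation with $\alpha=1/4$, $n=1$ and $m=d^2$. The number of bits per worker needed for error $\mathcal O(1)$ is
\begin{align*}
\text{at most } d^\eta \text{ if DDH holds},\qquad \Omega(d/\log d)\text{ if there are no one-way functions}.
\end{align*}
Finally, Theorem~\ref{thm:features} shows that trusted units fall short of \eqref{eqn:rate} if there is no interaction, or if a worker can read its unit's answer before deciding whether to deliver it.

The main technical challenge is this last attack. Proofs of correct compression can stop a worker from lying, but not from going silent, and selective silence is almost as harmful as lying. We therefore encrypt the queries, which makes silence independent of them. It then remains to analyze a power iteration whose matrix is seen only through compression noise and shrinks while the iteration runs.

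\vspace{2mm}
{\bf Organization:} Sections~\ref{sec:setup} and~\ref{sec:compression} describe the problem and the compressors, and Section~\ref{sec:algo} gives the aggregation algorithm. Section~\ref{sec:restricted} treats restricted adversaries, and Section~\ref{sec:arbitrary} treats arbitrary ones. Section~\ref{sec:lower} contains the converse results. Proofs are in the Appendix.

\subsection{Related Work}

\paragraph{Compression with Byzantine Workers} Statistical rates for Byzantine learning were developed in \cite{yin,zhu}. Compression has been combined with spectral filtering \cite{data}, and with variance reduction or error feedback \cite{broadcast,gorbunov,rammal,li}. Abdalla and Chen \cite{abdalla} obtain near-optimal robust mean estimation with one bit per coordinate, that is, $B=d$, and their bound is the same for corruption before and after quantization. All these guarantees hold against unbounded adversaries. By Theorem~\ref{thm:necessity}, no guarantee of that kind gives dimension-free error for constant $\alpha$ and polynomial $m$ unless a worker sends $\tilde\Omega(d)$ bits in total. That local information constraints amplify attacks was shown in \cite{cheu} for privacy and in \cite{acharya} for non-interactive, bandwidth-limited estimation of discrete distributions. Theorem~\ref{thm:necessity}(a) is an instance of this phenomenon, which we need in a form that can be made efficient.

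\paragraph{Robust Mean Estimation} Spectral filtering is due to \cite{dkklms}. Filtering along a random vector multiplied by a power of the covariance, with a trace potential, appears in the streaming algorithms of \cite{dkpp}, and we follow that design. Power iteration with noise is studied in \cite{hardt}. What we add is an analysis that tolerates both workers who leave and compression noise at nearly the largest possible level.

\paragraph{Cryptographic Enforcement} Committing to an input and proving correct behavior goes back to \cite{gmw}, and encrypted linear queries are used in \cite{iko}. The closest idea to ours is cryptographic randomized response \cite{ambainis}, which forces a respondent to randomize honestly. Systems such as \cite{rofl} prove norm bounds on masked updates, with an uplink at least linear in $d$. In coding theory, Lipton \cite{lipton} showed that bounding the adversary's computation can improve achievable rates. We are not aware of earlier work in which cryptography improves the statistical rate of compressed robust learning, or is shown to be needed for it.

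\paragraph{Notation} We fix $\bar\alpha<1/2$, put $\kappa=1-2\bar\alpha$, and assume $1/m\le\alpha\le\bar\alpha$ and $d\ge2$. The letters $C$ and $c$ denote large and small positive constants that depend only on $\bar\alpha$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_q$ for the Schatten $q$-norm of a matrix. The failure probability is $\zeta\le1/2$.

\section{Problem Formulation}
\label{sec:setup}

Worker $i$ holds $n$ independent samples from an unknown distribution $\mathcal D$, and $F_i(w)$ is the average of a loss $f(w,\xi)$ over them. We seek a stationary point of $F(w)=\E_{\xi\sim\mathcal D}f(w,\xi)$ on $\real^d$. The central machine is honest, and we count the bits sent by each worker. We run gradient descent,
\begin{align}
w_{t+1}=w_t-\tfrac1L\,\hat\mu_t,\label{eqn:gd}
\end{align}
where $\hat\mu_t$ is an aggregate of the vectors $x_i=\nabla F_i(w_t)$. An aggregation consists of several \emph{exchanges}, each being a query to every worker and its reply.

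\begin{definition}[Regular inputs]
The inputs $x_1,\dots,x_m$ are regular with mean $\mu$ if some set $\cM$ of at least $(1-\alpha)m$ honest workers has average input $\mu$, and
\begin{align*}
\|\mu\|\le M,\quad \|\Sigma\|\le\sigma^2,\quad\tr\Sigma\le G^2,\qquad\text{where }\Sigma=\frac1m\sum_{i\in\cM}(x_i-\mu)(x_i-\mu)^\top .
\end{align*}
\end{definition}

The bounds $\alpha,\sigma,G,M$ are known, with $\sigma\le G\le\sqrt d\,\sigma$ and $\sigma\le M$. We set $\ell=\log(mdM/(\sigma\zeta))$. We take the inputs to lie in $\mathbb G^d$, where $\mathbb G$ is a symmetric, equally spaced grid containing $0$, with $2^{\mathcal O(\ell)}$ points and spacing at most $\sigma/(md)$. This loses nothing. Rounding to such a grid that covers $[-M-\sqrt m\sigma,M+\sqrt m\sigma]$ moves each input in $\cM$ by at most $\sigma/m$, which at most doubles $\sigma,G,M$ and adds $\mathcal O(\alpha\sigma^2)$ to the squared error.

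Before each aggregation, the adversary selects at most $\alpha m$ workers, knowing all the data and the entire past.

\begin{definition}[Restricted adversary]
Each worker hands a vector to a compression unit, which stores it and answers queries correctly for the duration of the aggregation. A restricted adversary chooses the vectors of the Byzantine workers, and for each of them a time after which its unit is silent. These choices are independent of the coins tossed during the aggregation.
\end{definition}

This is the restricted model of \cite{ghosh}, except that the unit is randomized, remembers its input, and can be switched off.

\begin{definition}[Arbitrary and efficient adversaries]
An arbitrary adversary sees all messages and makes the Byzantine workers send anything, or nothing. There are no trusted units. The adversary is efficient if, during each aggregation, it is a circuit of size polynomial in $d$.
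\end{definition}

In statements about efficient adversaries, the circuit size and all scale-free parameters ($m$, $n$, $M/\sigma$, $1/\zeta$, and so on) are bounded by an arbitrary fixed polynomial in $d$. The conclusion is asserted for all sufficiently large $d$.

\section{Compression at Worker Machines}
\label{sec:compression}

We use unbiased compressors whose noise does not pile up in one direction. A linear map on symmetric matrices is \emph{positive} if it preserves positive semidefiniteness.

\begin{definition}[Balanced compressor]
A randomized map $\cQ$ is $\omega$-balanced, $\omega\ge1$, if $\E\cQ(x)=x$ and $\mathrm{Cov}\,\cQ(x)\preceq\omega\Psi(xx^\top)$ for all $x$. Here $\Psi$ is a positive map with $\Psi(I)\preceq I$ and $\tr\Psi(X)\le\tr X$ for $X\succeq0$.
\end{definition}

We list three examples.
\begin{enumerate}
\item \emph{Random sparsification} keeps each coordinate independently with probability $\delta$ and divides it by $\delta$. Here $\omega=1/\delta$, and $\Psi$ takes the diagonal part.

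\item The \emph{block sketch} splits the coordinates into $b\le d$ blocks $S$ of size at most $\lceil d/b\rceil$. For uniform $\chi\in\{\pm1\}^d$ it transmits the $b$ numbers $\langle x_S,\chi_S\rangle$, and $\cQ(x)_S=\langle x_S,\chi_S\rangle\chi_S$. The covariance is block diagonal, with blocks at most $2\|x_S\|^2I$. So $\omega=2\lceil d/b\rceil$, and $\Psi(X)$ has the diagonal blocks $(\tr X_{SS}/|S|)I$.

\item Let $\cQ_0$ be any deterministic \emph{$\delta$-approximate compressor} \cite{errorfeed}, meaning $\|\cQ_0(x)-x\|^2\le(1-\delta)\|x\|^2$. We rotate and rescale it, in the manner of \cite{drive}. For $u$ uniform on the sphere let $a=\E\langle\cQ_0(u),u\rangle$ and $s=\E\|\cQ_0(u)\|^2$. Then $2a\ge s+\delta$, so $s/a^2\le1/\delta$. With a shared Haar orthogonal matrix $U$, put $\cQ(x)=\frac{\|x\|}{a}U^\top\cQ_0(Ux/\|x\|)$. By symmetry $\cQ$ is unbiased, and its covariance is at most $\frac1\delta(xx^\top+\frac{\|x\|^2}{d-1}I)$. So $\omega=3/\delta$, with $\Psi(X)=\frac13(X+\frac{2\tr X}dI)$.
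\end{enumerate}

\section{Robust Compressed Aggregation}
\label{sec:algo}

Algorithm~\ref{alg:main} keeps a weight $p_i$ for each worker. Define $P=\sum_ip_i$, $\mu_p=P^{-1}\sum_ip_ix_i$, and
\begin{align}
A(p)=\sum_{i<j}p_ip_j(x_i-x_j)(x_i-x_j)^\top=P\sum_ip_i(x_i-\mu_p)(x_i-\mu_p)^\top.\label{eqn:A}
\end{align}
This matrix can only decrease when weights decrease. Byzantine workers cannot move $\mu_p$ far from $\mu$ without creating a large eigenvalue in it.

\begin{algorithm}[t!]
\caption{Robust Compressed Aggregation}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Compressor $\cQ$; $k=\lceil\log_2d\rceil$; $N=\lceil200\sqrt{dk}\rceil$; $\Lambda_0=10\sigma^2/\kappa$; $\varepsilon$ from \eqref{eqn:eps}. Every use of $\cQ$ has fresh independent coins. A worker that fails to answer has weight $0$ from then on.
\STATE \textbf{Initialize:} $\hat\mu=0$, $r=M$. Collect $\|x_i\|^2$ from every worker.
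\FOR{$C\ell$ stages}
\STATE Collect $\langle x_i,\hat\mu\rangle$, and so compute the norm of $\tilde x_i=x_i-\hat\mu$.
\STATE Let $R^2=2r^2+2G^2/(\kappa\alpha)$. Set $p_i=1/m$ if $\|\tilde x_i\|\le R$, and $p_i=0$ otherwise.
\FOR{$C\ell^4$ epochs}
\STATE Draw $v_0$ uniformly from $\{\pm1\}^d$.
\FOR{$j=1,\dots,k$}
\STATE Collect $a_i=\langle x_i,v_{j-1}\rangle$ and $\cQ(\tilde x_i)$. Set $y=\sum_ip_i\big(Pa_i-\sum_lp_la_l\big)\cQ(\tilde x_i)$.
\STATE Form $v_j$ by rounding the coordinates of $y$, independently and without bias, to adjacent multiples of $\|y\|_\infty/N$.
\ENDFOR
\STATE Collect $a_i=\langle x_i,v_k\rangle$. Let $a^*$ be one of these that is a $p$-weighted median, and let $\tau_i=(a_i-a^*)^2$.
\STATE \underline{Filter:} while $\sum_ip_i\tau_i>\Lambda_0\|v_k\|^2$, multiply every $p_i$ by $1-\tau_i/\max_{l:p_l>0}\tau_l$.
\ENDFOR
\STATE Collect $C\ell$ independent estimates $\hat\mu+P^{-1}\sum_ip_i\cQ(\tilde x_i)$. Select the one around which the smallest ball contains more than half of them.
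\STATE Let $\hat\mu$ be the point of $\mathbb G^d$ nearest to the selected estimate. Replace $r^2$ by $r^2/4+\varepsilon/2$.
\ENDFOR
\STATE \textbf{Output:} $\hat\mu$.
\end{algorithmic}
\end{algorithm}

The guiding rule is that a worker is never judged by its compressed message. Compressed messages are only averaged, so their noise decreases with $m$. This includes the noise in the messages of Byzantine workers, who do not control it. The averages drive a power iteration that finds a suspicious direction. Workers are then judged by one exact scalar each, their projection on that direction. Each stage begins with norm based thresholding, as in \cite{ghosh}, but centered at the current estimate. The central machine never needs an accurate copy of any individual $x_i$.

\section{Aggregation with Restricted Adversaries}
\label{sec:restricted}

\subsection{Main Results}

\begin{theorem}
\label{thm:restricted}
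Let the inputs be regular with mean $\mu$, let $\cQ$ be $\omega$-balanced, and let $m\ge C\omega\log d$. Algorithm~\ref{alg:main} uses $\mathcal O(\ell^6)$ exchanges, in each of which a worker sends at most one scalar and one compressed vector. Against any restricted adversary, with probability at least $1-\zeta$,
\begin{align}
\|\hat\mu-\mu\|^2\le\varepsilon:=C\left(\alpha\sigma^2+\frac{\omega G^2\log d}{m}\right).\label{eqn:eps}
\end{align}
\end{theorem}

\begin{remark}
(Additivity) The term $\alpha\sigma^2$ is the error of uncompressed spectral filtering. The term $\omega G^2/m$ is the variance of averaging compressed, centered vectors when nobody attacks. No term contains both $\alpha$ and $\omega$.
\end{remark}

\begin{remark}
(The $(\delta,\alpha)$ trade-off) The analysis of \cite{ghosh} needs $\delta$ to exceed a multiple of $\alpha$. By the third example of Section~\ref{sec:compression}, Theorem~\ref{thm:restricted} needs only $\delta\ge C(\log d)/m$.
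\end{remark}

\section{Distributed Learning with Arbitrary Efficient Adversaries}
\label{sec:arbitrary}

We now remove the trusted units.

\begin{assumption}
\label{asm:ddh}
The DDH assumption holds against polynomial-size circuits.
\end{assumption}

We use it only through three standard consequences. Let $\lambda$ be the security parameter. A quantity is \emph{negligible} if it is eventually below every inverse polynomial in $\lambda$.
\begin{itemize}
\item[(P1)] There is a public-key encryption scheme, secure against chosen-plaintext attacks, with ciphertexts of $\mathrm{poly}(\lambda)$ bits and the following property. For integer vectors $q,x$ with polynomially bounded entries, an efficient deterministic algorithm $\mathsf{Eval}$ turns $x$ and coordinate-wise encryptions of $q$ into one encryption of $\langle q,x\rangle$. ElGamal encryption with the message in the exponent is such a scheme \cite{katz}.
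\item[(P2)] There are collision-resistant hash functions with outputs of $\mathrm{poly}(\lambda)$ bits \cite{katz}.
\item[(P3)] Every NP relation has a succinct argument of knowledge \cite{kilian,chiesa}. This is an efficient interactive protocol, with communication polynomial in $\lambda$ and in the logarithm of the instance size, in which an honest prover is always accepted. For every polynomial-size prover and inverse polynomial $\zeta'$, there is a polynomial-size extractor that rewinds the prover. The probability that the verifier accepts and the extractor finds no witness is at most $\zeta'$ plus a negligible term.
\end{itemize}

With the block sketch, every answer in Algorithm~\ref{alg:main} after the initial norm is linear in $x_i$. The central machine can subtract the sketch of $\hat\mu$ by itself. Up to known scale factors, $x_i$ and all query vectors have integer entries of size $2^{\mathcal O(\ell)}$. Algorithm~\ref{alg:crypto} exploits this.

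\begin{algorithm}[t!]
\caption{Enforced Compression}
\label{alg:crypto}
\begin{algorithmic}[1]
\STATE \underline{Central machine:} sends a fresh hash function $H$.
\STATE \underline{$i$-th worker:} sends $H(x_i)$ and $\|x_i\|^2$, and argues knowledge of a vector in $\mathbb G^d$ with this hash and norm.
\STATE \underline{Central machine:} generates a fresh key pair and starts Algorithm~\ref{alg:main} with the block sketch, tossing all its coins privately.
\FOR{each exchange of Algorithm~\ref{alg:main}}
\STATE \underline{Central machine:} sends each worker, whatever its weight, encryptions of the query direction and of that worker's signs $\chi$. Unused queries are replaced by zero.
\STATE \underline{$i$-th worker:} returns the $b+1$ ciphertexts given by $\mathsf{Eval}$, and argues knowledge of a vector in $\mathbb G^d$ that has the committed hash and yields these ciphertexts.
\STATE \underline{Central machine:} decrypts if the argument is accepted. A worker is treated as silent from its first rejected argument on.
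\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

\begin{theorem}
\label{thm:efficient}
Suppose Assumption~\ref{asm:ddh} holds. Fix $\eta>0$ and let $d^\eta(1+d/m)\le B\le d$. For suitable $b$ and $\lambda$, Algorithm~\ref{alg:crypto} runs in polynomial time, and each worker sends at most $B$ bits and receives at most $d^{1+\eta}$ bits in total. For regular inputs with mean $\mu$ and any efficient adversary, with probability at least $1-\zeta$,
\begin{align*}
\|\hat\mu-\mu\|^2\le C\alpha\sigma^2+d^\eta\,\frac{d\,G^2}{Bm}.
\end{align*}
\end{theorem}

For learning we assume the following.

\begin{assumption}
\label{asm:loss}
Each $\nabla f(\cdot,\xi)$ is $L$-Lipschitz, $\mathrm{Cov}\,\nabla f(w,\xi)\preceq\sigma_0^2I$ for all $w$, and $F(w_0)-\inf F\le\Delta$.
\end{assumption}

\begin{theorem}
\label{thm:learning}
Suppose Assumption~\ref{asm:loss} holds and $m\ge Cd\bar\ell$, where $\bar\ell=\log(mndT(2+L\Delta/\sigma_0^2)/\zeta)$. Run $T$ iterations of \eqref{eqn:gd} in one of two settings.
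\begin{itemize}
\item[(i)] The adversary is restricted, and we use Algorithm~\ref{alg:main} with $m\ge C\omega\log d$. Let $\epsilon=C\frac{\sigma_0^2}n\big(\alpha+\frac{\omega d\bar\ell}m\big)$.
\item[(ii)] The adversary is arbitrary and efficient, Assumption~\ref{asm:ddh} holds, and we use Algorithm~\ref{alg:crypto} with $B\in[d^\eta,d]$ bits per worker and iteration. Let $\epsilon=\frac{\sigma_0^2}n\big(C\alpha+d^\eta\frac{d^2}{Bm}\big)$.
\end{itemize}
Then, with probability at least $1-\zeta$,
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2\le\frac{2L\Delta}T+\epsilon .
\end{align*}
If $F$ is $\lambda_F$-strongly convex, then also $F(w_T)-\inf F\le(1-\lambda_F/L)^T\Delta+\epsilon/(2\lambda_F)$.
\end{theorem}

\begin{remark}
(Optimality) For mean estimation, $f(w,\xi)=\frac12\|w-\xi\|^2$, one iteration gives squared error $\epsilon$, so $B$ is the total budget. Both terms are then unavoidable. With no adversary, every interactive protocol that estimates the mean of $\mathcal N(\theta,\sigma_0^2I)$ from $mB\ge d$ bits has mean squared error $\Omega(\sigma_0^2d^2/(Bmn))$ \cite{braverman}. For the other term, let a scalar sample equal $2\sigma_0\sqrt{n/\alpha}$ with probability $\alpha/(4n)$, and $0$ otherwise. Its variance is at most $\sigma_0^2$ and its squared mean is $\alpha\sigma_0^2/(4n)$. With probability at least $3/4$, no more than $\alpha m$ workers see a nonzero sample. When the data are identically zero, the adversary can plant such samples and then obey the protocol (cf.\ \cite{zhu}). The same conclusion holds for strongly convex losses with bounded condition number, where logarithmically many iterations suffice. We do not claim that the total communication is optimal for non-convex losses.
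\end{remark}

\begin{remark}
(When compression is free) The uncompressed optimum $\mathcal O(\alpha\sigma_0^2/n)$ is reached once $B\ge d^{\eta}\max\{1,d^2/(\alpha m)\}$. Thus the number of bits required of a worker falls as $1/m$, just as it does without an adversary. Our rate is linear in $\alpha$, which is optimal under Assumption~\ref{asm:loss}. The rate of \cite{ghosh} is quadratic in $\alpha$ under a stronger tail assumption, but multiplies that term by $d^2$.
\end{remark}

\section{Necessity of Cryptography, Hiding and Interaction}
\label{sec:lower}

The converse results hold already for a simple instance of Assumption~\ref{asm:loss}, with $n=\sigma_0=1$. Each worker has one sample from $\{\pm1\}^d$, with independent coordinates and unknown mean $\theta$. The central machine may send anything and specifies the length of each reply. Each worker sends at most $B$ bits in total. We assume $d\ge100$ and $\alpha m\ge20$. An adversary \emph{forces error $e$} if, for some $\theta$, the output satisfies $\|\hat\theta-\theta\|^2\ge e$ with probability at least $3/4$. Define
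\begin{align*}
\epsilon_*=\frac{c\,\alpha^2d}{(B+\log m)\log(mB)}.
\end{align*}

\subsection{Main Results}

\begin{theorem}
\label{thm:necessity}
(a) Against every protocol, an arbitrary adversary forces error $\epsilon_*$.

(b) Suppose that one-way functions do not exist, even with security for only infinitely many input lengths. Then, against every uniform polynomial-time protocol, an efficient adversary forces error $\epsilon_*$.
\end{theorem}

So the guarantee of Theorem~\ref{thm:learning}(ii) follows from DDH and implies (infinitely-often) one-way functions. The next theorem explains why it is not enough to verify that the compression was done correctly.

\begin{theorem}
\label{thm:features}
Suppose that all messages are computed by trusted units.

(a) Let each unit send at most $J\le B$ messages. Suppose that a computationally unbounded Byzantine worker sees all that its unit receives, including shared coins, and may read each message before deciding to go silent. Then the adversary forces error $\epsilon_*/J^2$, even if it supplies genuine samples.

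(b) Let each unit send one message, which depends only on its input and on private or shared coins. Then a restricted adversary forces error $c\frac dB\min\{\alpha^2,\alpha\sqrt{d/m}\}$.
\end{theorem}

\begin{remark}
For constant $\alpha$ and $B\ll d$, part (b) says that one-message protocols need $m=\Omega(d^3/B^2)$ workers to reach error $\mathcal O(1)$. Algorithm~\ref{alg:main} needs $\tilde{\mathcal O}(d^2/B)$, as soon as $B$ is at least polylogarithmic.
\end{remark}

\section{Conclusion and Future Work}

Against efficient adversaries, the costs of compression and of robustness add up under a standard cryptographic assumption, and they cannot do so without one-way functions. The results are theoretical. The number of exchanges is a large power of a logarithm, and general-purpose arguments of knowledge are expensive. In Theorem~\ref{thm:learning} the gain also requires more workers than dimensions. Reducing the overheads is a natural next step. Another is to decide whether the optimal rate requires public-key cryptography, which our converse does not show.

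\begin{center}
\large\textbf{APPENDIX}
\end{center}

\section{Analysis of Algorithm~\ref{alg:main}}

\textbf{Notation:} We condition on the inputs and on the times at which units go silent. Let $\cB=[m]\setminus\cM$, and let $P_\cM$ and $P_\cB$ be the total weights of the two sets. Consider a stage that starts with $\|\hat\mu-\mu\|\le r$. Define
\begin{align*}
s=\frac{\omega R^2}m,\qquad\Lambda=C\big(\sigma^2+ks+r\sqrt{ks}\big),\qquad\Phi(A)=\tr A^{2k}.
\end{align*}

\subsection{Proof of Theorem~\ref{thm:restricted}}

We use two lemmas, which are proved below.

\begin{lemma}
\label{lem:safe}
Throughout the stage, $P\ge\kappa/2$ and $\|\mu_p-\mu\|^2\le C\alpha(\sigma^2+\|A(p)\|)$. After each filter, $v_k^\top A(p)v_k\le\Lambda_0\|v_k\|^2$.
\end{lemma}

\begin{lemma}
\label{lem:progress}
Let $A$ and $A'$ be the values of $A(p)$ at the start and end of an epoch. If $\|A\|_{2k}\ge\Lambda$, then, conditionally on the past, $\E\,\Phi(A')\le(1-c/k^2)\Phi(A)$.
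\end{lemma}

At the start of the stage $\|A(p)\|_{2k}\le\tr A(p)\le R^2\le m\Lambda$, and this norm never increases. By Lemma~\ref{lem:progress} and Markov's inequality, it is still at least $\Lambda$ after $t$ epochs with probability at most $m^{2k}e^{-ct/k^2}$. For $t=C\ell^4$ this is at most $\zeta/(C\ell)$. Otherwise, Lemma~\ref{lem:safe} gives $\|\mu_p-\mu\|^2\le C\alpha\Lambda$ for the rest of the stage.

Each of the final estimates has expectation $\mu_p$, for the weights current at that exchange. Its variance is at most
\begin{align*}
\frac{\omega}{P^2m}\sum_ip_i\|\tilde x_i\|^2\le\frac{C\omega}m(G^2+r^2+\alpha R^2)\le\frac{C\omega}m(G^2+r^2).
\end{align*}
By Chebyshev's inequality, each estimate lies with probability $0.9$ within distance $D$ of $\mu$, where $D^2=C(\alpha\Lambda+\omega(G^2+r^2)/m)$. By Hoeffding's inequality, more than half of them do, except with probability $\zeta/(C\ell)$. The selected estimate is then within $3D$ of $\mu$, and rounding adds at most $\sigma/m$.

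Put $\vartheta=k\omega/m$. Since $k\alpha s\le C\vartheta(G^2+r^2)$, the new center satisfies
\begin{align*}
\|\hat\mu-\mu\|^2\le C\Big(\alpha\sigma^2+\vartheta(G^2+r^2)+r\sqrt{\vartheta(G^2+r^2)}\Big)\le\frac{r^2}4+\frac\varepsilon2 .
\end{align*}
The last step uses Young's inequality and the hypothesis that $\vartheta$ is below a small constant. So the next stage also starts with $\|\hat\mu-\mu\|\le r$. After $t$ stages $r^2\le4^{-t}M^2+2\varepsilon/3$. As $\varepsilon\ge\sigma^2/m$, we have $r^2\le\varepsilon$ after $C\ell$ stages, and a union bound over the stages proves \eqref{eqn:eps}. The number of exchanges is $\mathcal O(\ell\cdot\ell^4\cdot k)=\mathcal O(\ell^6)$. \qed

\subsection{Proof of Lemma~\ref{lem:safe}}

We show that at all times
\begin{align}
P_\cM-P_\cB\ge1-2\alpha-\kappa\alpha\ge\max\{\kappa/2,\,1-3\alpha\}.\label{eqn:invariant}
\end{align}
A worker in $\cM$ fails the norm threshold only if $\|x_i-\mu\|^2>G^2/(\kappa\alpha)$, and at most $\kappa\alpha m$ do. So \eqref{eqn:invariant} holds initially. Silence only reduces $P_\cB$.

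Consider a filter along $v=v_k$. Each of the sets $\{i:a_i\ge a^*\}$ and $\{i:a_i\le a^*\}$ has weight at least $P/2$, of which at least $P/2-P_\cB\ge\kappa/4$ lies in $\cM$. Hence $\frac\kappa4(a^*-\langle\mu,v\rangle)^2\le\sigma^2\|v\|^2$, and
\begin{align*}
\sum_{i\in\cM}p_i\tau_i\le\frac1m\sum_{i\in\cM}\tau_i\le\sigma^2\|v\|^2+(a^*-\langle\mu,v\rangle)^2\le\tfrac12\Lambda_0\|v\|^2 .
\end{align*}
Each pass of the filter therefore takes more weight from $\cB$ than from $\cM$, which preserves \eqref{eqn:invariant}. Each pass also sets a weight to zero, so the filter stops. At that point \eqref{eqn:A} gives $v^\top A(p)v\le\sum_ip_i\tau_i\le\Lambda_0\|v\|^2$.

Finally, $\sum_ip_i(x_i-\mu_p)=0$ and $\sum_{i\in\cM}(x_i-\mu)=0$ imply
\begin{align*}
P_\cM(\mu_p-\mu)=\sum_{i\in\cB}p_i(x_i-\mu_p)-\sum_{i\in\cM}\big(\tfrac1m-p_i\big)(x_i-\mu).
\end{align*}
The coefficients are nonnegative, and total at most $\alpha$ in the first sum and $3\alpha$ in the second. By Cauchy--Schwarz, the right side has norm at most $\sqrt{\alpha\|A(p)\|/P}+\sqrt{3\alpha}\,\sigma$. Since $P\ge P_\cM\ge\kappa/2$, the lemma follows. \qed

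\subsection{Proof of Lemma~\ref{lem:progress}}

We need two known matrix facts; for the second, see also \cite{jlt}.

\begin{lemma}
\label{lem:matrix}
(i) Let $\Gamma$ be a positive map with $\Gamma(I)\preceq\nu I$ and $\tr\Gamma(X)\le\nu\tr X$ for all $X\succeq0$. Then $\|\Gamma(X)\|_q\le\nu\|X\|_q$ for all $X\succeq0$ and $q\ge1$.

(ii) If $0\preceq A'\preceq A$, then $\tr((A-A')A^{2k-1})\le\Phi(A)-\Phi(A')$.
\end{lemma}
\begin{proof}
(i) Let $(e_j)$ and $(u_i)$ be eigenbases of $X$ and $\Gamma(X)$. The matrix with entries $u_i^\top\Gamma(e_je_j^\top)u_i\ge0$ maps the eigenvalues of $X$ to those of $\Gamma(X)$. Its row and column sums are at most $\nu$, and hence so is its norm on $\ell_q$.

(ii) If $e$ is a unit eigenvector of $A'$ with eigenvalue $t$, Jensen's inequality gives $e^\top A^{2k-1}e\ge(e^\top Ae)^{2k-1}\ge t^{2k-1}$. Thus $\tr(A'A^{2k-1})\ge\Phi(A')$.
\end{proof}

Write $\varphi=\|A\|_{2k}$, $\Phi=\varphi^{2k}$ and $c_0=10^{-4}$. Let $A_j$ be the value of $A(p)$ at step $j$ of the power iteration, after the silent workers are removed. Then $A\succeq A_1\succeq\dots\succeq A_k\succeq A'$. Given the past, $A_1,\dots,A_k$ are deterministic, because the times of silence are fixed. If $\Phi(A_k)\le(1-c_0^2/k^2)\Phi$, we are done. Otherwise Lemma~\ref{lem:matrix}(ii) shows that $D_j=A-A_j$ satisfies
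\begin{align}
\tr(D_jA^{2k-1})\le c_0^2\Phi/k^2\qquad\text{for all }j.\label{eqn:drop}
\end{align}
We first show that $v_k$ is close to the ideal vector $u=A^kv_0$.

\paragraph*{Control of the compression noise}
At step $j$, the coefficient of $\cQ(\tilde x_i)$ in $y$ is $Pp_i\langle x_i-\mu_p,v_{j-1}\rangle$. These coefficients sum to zero. So, given $v_{j-1}$, the vector $y$ has mean $A_jv_{j-1}$ and covariance at most $\Gamma_j(v_{j-1}v_{j-1}^\top)$, where
\begin{align*}
\Gamma_j(X)=\omega\sum_iP^2p_i^2\,(x_i-\mu_p)^\top X(x_i-\mu_p)\,\Psi(\tilde x_i\tilde x_i^\top).
\end{align*}
If $p_i>0$, then $Pp_i\le1/m$, $\|\tilde x_i\|\le R$ and $\|x_i-\mu_p\|\le2R$. Therefore $\tr\Gamma_j(X)\le s\tr(A_jX)\le s\varphi\tr X$ for $X\succeq0$. Using Lemma~\ref{lem:safe} and $\varphi\ge\sigma^2$, we also have
\begin{align*}
\Gamma_j(I)\preceq4s\,\Psi\big(A_j+P^2(\mu_p-\hat\mu)(\mu_p-\hat\mu)^\top\big)\preceq Cs(\varphi+r^2)I .
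\end{align*}
Thus Lemma~\ref{lem:matrix}(i) applies with $\nu=Cs(\varphi+r^2)$. If the constant in $\Lambda$ is large enough, $\varphi\ge\Lambda$ gives $2\nu\le c_0\varphi^2/(4k)$.

Rounding adds covariance at most $\|y\|^2I/N^2$. This multiplies any Schatten norm of the second moment matrix by at most $1+d/N^2\le1+c_0/(4k)$. Let $V_j=\E\,v_jv_j^\top$, so that $V_0=I$. By H\"older's inequality and $d^{1/k}\le2$,
\begin{align*}
\|V_j\|_{k/j}\le\Big(1+\frac{c_0}{4k}\Big)\Big(\|A_jV_{j-1}A_j\|_{k/j}+\nu\|V_{j-1}\|_{k/j}\Big)
\le\Big(1+\frac{c_0}{4k}\Big)(\varphi^2+2\nu)\,\|V_{j-1}\|_{k/(j-1)},
\end{align*}
where $k/0=\infty$. Multiplying over $j$ yields
\begin{align}
\E\|v_k\|^2=\|V_k\|_1\le e^{c_0/2}\Phi\le(1+c_0)\Phi.\label{eqn:second}
\end{align}

\paragraph*{Control of the silent workers}
All steps are unbiased, so $\E\langle u,v_k\rangle=\tr(A^kA_k\cdots A_1)$. Telescoping the product gives
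\begin{align*}
\Phi-\E\langle u,v_k\rangle=\sum_{j=1}^k\tr\Big(\big[A^{j-1/2}A_k\cdots A_{j+1}D_j^{1/2}\big]\big[D_j^{1/2}A^{k-1/2}\big]\Big).
\end{align*}
The first bracket has total degree $k$ in matrices whose Schatten $2k$-norm is at most $\varphi$. By H\"older's inequality, its Frobenius norm is at most $\sqrt\Phi$. By \eqref{eqn:drop}, the second has Frobenius norm at most $c_0\sqrt\Phi/k$. Hence $\E\langle u,v_k\rangle\ge(1-c_0)\Phi$. With \eqref{eqn:second} and $\E\|u\|^2=\Phi$, we obtain
\begin{align}
\E\|v_k-u\|^2\le3c_0\Phi.\label{eqn:close}
\end{align}

\paragraph*{Progress of the filter}
Let $Z=\tr A^{2k+1}$, and note that $Z\ge d^{-1/(2k)}\varphi\Phi\ge\varphi\Phi/2$. Write the first expression in \eqref{eqn:A} as $A=\sum_e\pi_ex_ex_e^\top$, where $e$ runs over pairs of workers. Then $A'=\sum_e\pi'_ex_ex_e^\top$ with $0\le\pi'_e\le\pi_e$. Put $t_e=\langle x_e,u\rangle^2$ and $\bar t_e=\E t_e=\|A^kx_e\|^2$, and discard the pairs with $\bar t_e=0$. Since $v_0$ has independent signs, $\E t_e^2\le3\bar t_e^2$. It follows that
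\begin{align*}
\E\,u^\top Au=Z,\qquad\E(u^\top Au)^2\le3Z^2,\qquad\E\sum_e\pi_et_e^2/\bar t_e\le3Z .
\end{align*}
By the Paley--Zygmund inequality, $u^\top Au\ge Z/2$ with probability at least $1/12$. By Markov's inequality, \eqref{eqn:second} and \eqref{eqn:close}, each of the bounds
\begin{align*}
\sum_e\pi_et_e^2/\bar t_e\le144Z,\qquad\|v_k\|^2\le96\Phi,\qquad\|v_k-u\|^2\le144c_0\Phi
\end{align*}
fails with probability at most $1/48$. So all four hold with probability at least $1/48$. In that case Lemma~\ref{lem:safe} and $\varphi\ge\Lambda\ge10^4\Lambda_0$ give
\begin{align*}
\sqrt{u^\top A'u}\le\sqrt{\Lambda_0}\,\|v_k\|+\sqrt\varphi\,\|v_k-u\|\le0.22\sqrt{\varphi\Phi}\le\sqrt{Z/4}.
\end{align*}
Therefore $\sum_e(\pi_e-\pi_e')t_e\ge Z/4$. By Cauchy--Schwarz,
\begin{align*}
\frac{Z^2}{16}\le144Z\sum_e(\pi_e-\pi'_e)\bar t_e=144Z\tr((A-A')A^{2k})\le144Z\varphi\tr((A-A')A^{2k-1}).
\end{align*}
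Lemma~\ref{lem:matrix}(ii) now gives $\Phi-\Phi(A')\ge\Phi/4608$. Since $\Phi(A')\le\Phi$ always, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:efficient}}

\paragraph*{Cost}
Take $\lambda=\lceil d^{\eta'}\rceil$ for a small constant $\eta'>0$, so that polynomial in $d$ means polynomial in $\lambda$. A worker sends $b\,\ell^6\,\mathrm{poly}(\lambda)\le b\,d^{\eta/2}$ bits and receives $d\,\ell^6\,\mathrm{poly}(\lambda)\le d^{1+\eta}$. Choose $b=\lfloor Bd^{-\eta/2}\rfloor$. Then $\omega\le8d^{1+\eta/2}/B$. For large $d$, the hypothesis $m\ge C\omega\log d$ holds, and $\varepsilon$ in \eqref{eqn:eps} is at most the claimed bound.

Rescaling $v_j$ does not affect the weights, so the central machine can keep $v_j$ integral. A filter makes at most $m$ passes, each multiplying the weights by ratios of $\mathcal O(\ell)$-bit integers. So, with rational parameters, exact arithmetic takes polynomial time. The random rounding can be sampled with negligible error.

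\paragraph*{Accuracy}
Run Algorithm~\ref{alg:main} with failure probability $\zeta/3$. For each $d$, fix the honest inputs and the adversary of the given size that maximize the probability of the event $\mathcal E=\{\|\hat\mu-\mu\|^2>\varepsilon\}$. The circuits below receive these inputs and $\mu$ as advice. Every argument uses independent verifier coins. So (P3) applies to each one, with the rest of the experiment regarded as part of the prover. We compare three experiments.

\emph{Experiment 0} is the real execution. On the side, we run the extractor on each initial argument of a Byzantine worker. Let $x_i^*$ be its output if that is a valid witness, and $0$ otherwise. For honest workers let $x_i^*=x_i$. All this precedes the generation of the encryption key and the coins of Algorithm~\ref{alg:main}.

Call the execution \emph{inconsistent} if an accepted initial argument yields no witness, or if an accepted reply of worker $i$ differs from $\mathsf{Eval}$ applied to $x_i^*$. To bound the probability of this, run the extractor on all later arguments as well. There are polynomially many arguments. For a suitable inverse polynomial $\zeta'$, all accepted ones yield witnesses, except with probability $\zeta/3$ plus a negligible term. An inconsistent reply then has a witness $x'\ne x_i^*$ with $H(x')=H(x_i^*)$. The whole procedure has polynomial size, so by (P2) this has negligible probability.

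\emph{Experiment 1} differs in that the central machine never decrypts. When an argument is accepted, it computes the worker's answer from $x_i^*$. The two experiments agree unless the execution is inconsistent.

\emph{Experiment 2} differs from Experiment 1 in that every ciphertext sent by the central machine encrypts $0$. Internally, it still runs Algorithm~\ref{alg:main} with the true queries. Neither experiment uses the secret key, since verifying an argument involves only public data. Both have polynomial size, and $\mathcal E$ can be tested efficiently. By (P1), the probabilities of $\mathcal E$ in the two experiments differ negligibly.

The number and format of the exchanges are fixed in advance. So in Experiment 2, no message to any worker depends on the coins of Algorithm~\ref{alg:main}. The vectors $x_i^*$ and the times of first rejection are therefore independent of those coins, and honest workers are never rejected. This is an execution against a restricted adversary, and $\mathcal E$ has probability at most $\zeta/3$ by Theorem~\ref{thm:restricted}. In the real execution its probability is at most $2\zeta/3$ plus a negligible term, which is below $\zeta$ for large $d$. \qed

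\section{Proof of Theorem~\ref{thm:learning}}

We use the following consequence of \cite[Theorem 1.4]{dkp}. Let $g_1,\dots,g_m\in\real^d$ be i.i.d.\ with mean zero and covariance at most $\sigma_1^2I$, and let $d\log d/m\le\beta\le c$. With probability at least $1-e^{-\beta m}$, some set $S$ of at least $(1-C\beta)m$ indices satisfies
\begin{align}
\Big\|\frac1m\sum_{i\in S}g_i\Big\|^2\le C\beta\sigma_1^2,\qquad\frac1m\sum_{i\in S}g_ig_i^\top\preceq C\sigma_1^2I.\label{eqn:stable}
\end{align}

Let $M=\sqrt{2L\Delta+T\epsilon}+C\sigma_0$, and let $\mathcal W$ be the ball of radius $2TM/L$ around $w_0$. It has a net of mesh $\sigma_0/(L\sqrt{mn})$ with $e^{\mathcal O(d\bar\ell)}$ points. At each net point apply \eqref{eqn:stable} to the uncorrupted vectors $g_i=\nabla F_i(w)-\nabla F(w)$, with $\sigma_1^2=\sigma_0^2/n$ and $\beta=Cd\bar\ell/m$. These vectors are $2L$-Lipschitz in $w$. So, with probability at least $1-\zeta/2$, every $w\in\mathcal W$ has a set $S$ satisfying \eqref{eqn:stable} with a larger constant. We condition on data for which this holds.

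Suppose that $w_t\in\mathcal W$ and $\|\nabla F(w_t)\|^2\le2L\Delta+T\epsilon$. Let $\cM$ be $S$ without the Byzantine workers, and let $\mu$ be its average gradient. By \eqref{eqn:stable} and Cauchy--Schwarz, $\|\mu-\nabla F(w_t)\|^2\le C(\alpha+\beta)\sigma_0^2/n$. The inputs are regular with $\sigma^2=C\sigma_0^2/n$, $G^2=d\sigma^2$, the bound $M$, and the fraction $\alpha+C\beta\le(1+2\bar\alpha)/4<1/2$. We run the aggregation with these parameters and failure probability $\zeta/(2T)$. Coins and keys are fresh, so we may condition on the past. Theorem~\ref{thm:restricted}, or Theorem~\ref{thm:efficient} with exponent $\eta/2$, gives $\|\hat\mu_t-\nabla F(w_t)\|^2\le\epsilon$. By smoothness,
\begin{align}
F(w_{t+1})\le F(w_t)-\frac1{2L}\|\nabla F(w_t)\|^2+\frac{\epsilon}{2L}.\label{eqn:descent}
\end{align}
The step has length at most $2M/L$. If \eqref{eqn:descent} has held so far, then also $\|\nabla F(w_{t+1})\|^2\le2L(F(w_{t+1})-\inf F)\le2L\Delta+T\epsilon$. So the supposition holds for all $t<T$ by induction, outside an event of probability $\zeta/2$. Summing \eqref{eqn:descent} proves the first claim. Inserting $\|\nabla F\|^2\ge2\lambda_F(F-\inf F)$ proves the second. \qed

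\section{Proofs of the Converse Results}

\textbf{Notation:} Let $z$ be uniform on $\{\pm1\}^d$ and known to the adversary. The honest samples have mean $\theta=\rho z$. For a function $\phi$ on the cube, $\sT_\rho\phi(z)$ is its expectation under this distribution. Norms of functions refer to the uniform measure.

Call $\hat\theta$ \emph{accurate} if $\|\hat\theta-\rho z\|^2<\rho^2d/4$. Its signs then differ from $z$ in fewer than $d/4$ places, so an estimate independent of $z$ is accurate with probability at most $e^{-d/8}$. The adversary corrupts each worker independently with probability $a=\alpha/2$. If this exceeds its budget, it corrupts nobody, which has probability at most $e^{-\alpha m/6}\le0.04$. Ignoring that event, it suffices to bound the probability of accuracy by $0.2$. Averaging then yields a fixed $z$.

\begin{lemma}
\label{lem:hyper}
Let $\phi:\{\pm1\}^d\to[0,1]$ have mean $\pi$. Then $\|\sT_t\phi\|_2\le\pi^{1-t^2}$ for $0<t\le1$. If $\pi\ge2^{-K}$ with $K\ge1$, and $\rho\le\gamma/(8\sqrt{qK})$ with $q\ge2$ and $\gamma\le1$, then $\|\sT_\rho\phi/\pi-1\|_q\le\gamma/4$.
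\end{lemma}
\begin{proof}
The hypercontractive inequalities \cite[Chapter 9]{odonnell} state that $\|\sT_tg\|_2\le\|g\|_{1+t^2}$ and $\|\sT_{1/\sqrt q}\,g\|_q\le\|g\|_2$. The first gives $\|\sT_t\phi\|_2\le\pi^{1/(1+t^2)}\le\pi^{1-t^2}$. The function $g=\phi/\pi-1$ has no constant Fourier term, so
$\|\sT_\rho g\|_q\le\|\sT_{\rho\sqrt q}\,g\|_2\le\rho\sqrt{qK}\,\|\sT_{1/\sqrt K}\,g\|_2\le\rho\sqrt{qK}\,\pi^{-1/K}\le\gamma/4$.
\end{proof}

For interactive protocols, we analyze a slightly modified honest worker (or unit). With probability $\eta_0$, a power of two in $[\frac1{200m},\frac1{100m}]$, it sends only uniformly random bits. This changes the execution by at most $0.01$ in total variation.

A \emph{history} $h$ of a worker lists what it has received and sent. Let $\phi_h(x)$ be the probability that the modified worker with input $x$ sends the bits in $h$ when given the queries in $h$. Define
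\begin{align*}
\pi(h)=\E\,\phi_h,\qquad\pi_z(h)=\sT_\rho\phi_h(z),\qquad\cL_h=\pi_z(h)/\pi(h).
\end{align*}
We call $\pi(h)$ and $\pi_z(h)$ the \emph{weights} of $h$ for a uniform input and for an honest sample. Given $z$, the probability of a transcript is a factor due to the central machine times the product of the workers' weights. We write $\pi(y|h)=\pi(hy)/\pi(h)$, and likewise for $\pi_z$.

We have $\pi(h)\ge2^{-K}$ for $K=B+\log_2(200m)$. Let $q=2\log_2(1000mB)$. For a parameter $\gamma$, let $\rho$ be the largest power of two not exceeding $\gamma/(8\sqrt{qK})$. Call $h$ \emph{bad} if $|\cL_h-1|>\gamma/2$. By Lemma~\ref{lem:hyper} and Markov's inequality, every fixed $h$ satisfies
\begin{align}
\Pr_z[h\text{ is bad}]\le2^{-q},\qquad\|\cL_h\|_2\le2.\label{eqn:bad}
\end{align}

\subsection{Proof of Theorem~\ref{thm:necessity}}

(a) Take $\gamma=a$, so that $\rho^2d/4\ge\epsilon_*$. In the \emph{null execution}, all workers are modified honest workers with independent uniform inputs, and $z$ is independent of everything else. Let bits be sent one at a time. Call a step \emph{critical} if $h0$ or $h1$ is bad, where $h$ is the speaker's history. By \eqref{eqn:bad}, the null execution reaches a critical step with probability at most $2mB2^{-q}\le0.01$.

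Until it meets a critical step, a Byzantine worker follows the strategy with weights
\begin{align*}
\beta_z(h)=\frac{\pi(h)-(1-a)\pi_z(h)}a .
\end{align*}
This is a valid strategy. The empty history has weight $1$, we have $\beta_z(h0)+\beta_z(h1)=\beta_z(h)$, and the weights are positive because $(1-a)(1+a/2)\le1-a/2$. Explicitly, the next bit is $1$ with probability
\begin{align}
\frac{\pi(1|h)-(1-a)\cL_h\,\pi_z(1|h)}{1-(1-a)\cL_h}.\label{eqn:attack}
\end{align}
Averaged over whether it is corrupted, each worker has weights $(1-a)\pi_z+a\beta_z=\pi$. So up to the first critical step, $z$ and the view of the central machine have the same joint law as in the null execution. The probability of accuracy is at most $0.02+e^{-d/8}$.

(b) We approximate \eqref{eqn:attack} efficiently. Under the hypothesis, Impagliazzo and Luby \cite{il} show the following. For every polynomial-time function $g$ and inverse polynomial $\gamma'$, there is an efficient randomized inverter $I$ such that $(U,g(U))$ and $(I(g(U)),g(U))$ are within $\gamma'$ in total variation, for uniform $U$ of any large length.

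Let $g_1$ use its input as coins to pick $(i,j)\in[m]\times[B]$ and run the null execution. It outputs $i$, $j$ and the history $h$ of worker $i$ just before its $j$-th bit, or a dummy symbol if there is no such bit. Let $g_2$ output in addition a string $z$ with independent coordinates and mean $\rho x_i$. Conditionally on the output of $g_1$, the next bit has law $\pi(\cdot|h)$. Conditionally on the output of $g_2$, it has law $\pi_z(\cdot|h)$. The adversary estimates both laws by inverting repeatedly and reading off the next bit.

The law of $(h,z)$ under $g_2$ has density $\cL_h$ with respect to its law in the null execution. Before the first critical step $\cL_h\ge1/2$. So the average error of the inverters on the histories met by the attack is $\mathcal O(\gamma')$. Let $\gamma''$ be any inverse polynomial. By Markov's and Hoeffding's inequalities, a small enough $\gamma'$ and polynomially many repetitions make all estimates before the first critical step correct to within $\gamma''$, except with probability $0.01$.

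In the null execution, every bit $y$ sent has $\pi(y|h)\ge1/(100mB)$, except with total probability $0.01$. Before the first critical step this implies $\pi_z(y|h)=\pi(y|h)\cL_{hy}/\cL_h\ge1/(300mB)$. Since $\cL_h$ is a product of at most $B$ ratios of such probabilities, the adversary knows it to relative error $\mathcal O(mB^2\gamma'')$. The denominator of \eqref{eqn:attack} is at least $a/2\ge1/m$. So the adversary knows \eqref{eqn:attack} to within $\mathcal O(m^2B^2\gamma'')$.

Take $\gamma''=c/(mB)^3$ and couple the approximate and exact attacks bit by bit. They diverge before the first critical step with probability at most $0.03$ in all. The probability of accuracy is at most $0.05+e^{-d/8}$. \qed

\subsection{Proof of Theorem~\ref{thm:features}}

(a) Take $\gamma=a/(2J)$, so that $\rho^2d/4\ge\epsilon_*/J^2$. In the null execution, the inputs are now uniform and each unit goes silent with probability $\gamma$ before each message. A Byzantine worker supplies a genuine sample. For a history $h$ with $j$ messages, define $S(h)$ by
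\begin{align}
\big(1-a+aS(h)\big)\cL_h=(1-\gamma)^j.\label{eqn:survive}
\end{align}
The empty history has $S=1$. If neither $h$ nor $hy$ is bad, then $0\le S(hy)\le S(h)$. Indeed, $(1-\gamma)(1+\gamma/2)\le1-\gamma/2$ and $(1-\gamma)^J/(1+\gamma/2)\ge1-a$. The worker delivers the message $y$ with probability $S(hy)/S(h)$ if $hy$ is not bad, and goes silent in all other cases.

Consider a history $h$ with no bad prefix. By \eqref{eqn:survive}, each message $y$ for which $hy$ is not bad arrives with conditional probability $(1-\gamma)\pi(y|h)$, exactly as in the null execution. The laws of the next reply, including silence, therefore differ in total variation by at most
\begin{align*}
\sum_{y:\,hy\text{ bad}}\big(\pi(y|h)+\pi_z(y|h)\big)\le\sum_y\pi(y|h)\,(1+2\cL_{hy})\,\mathbf 1\{hy\text{ is bad}\}.
\end{align*}
This also bounds the probability that a maximal coupling either fails or reaches a bad history. In the null execution $z$ is independent of $h$. By \eqref{eqn:bad} and Cauchy--Schwarz, the right side has expectation at most $5\cdot2^{-q/2}$. Over all $mJ$ steps, the two executions separate with probability at most $0.01$. The probability of accuracy is at most $0.02+e^{-d/8}$.

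(b) Let $t^2=\frac1B\min\{\frac12,\frac1{30a}\sqrt{d/m}\}$ and $\rho=at$. A Byzantine worker supplies a sample from the cube with independent coordinates and mean $-(1-a)tz$. Condition on the shared coins. For a given (unmodified) unit, let $\phi_y(x)$ be the probability of message $y$ on input $x$, and let $\pi_y=\E\,\phi_y$. In terms of Fourier coefficients,
\begin{align*}
\Pr[y\mid z]=\sum_{S\subseteq[d]}\lambda_{|S|}\,\hat\phi_y(S)\prod_{j\in S}z_j,\qquad\lambda_j=(1-a)(at)^j+a\big(-(1-a)t\big)^j .
\end{align*}
Here $\lambda_0=1$, $\lambda_1=0$, and $|\lambda_j|\le at^j$ for $j\ge2$. Let $t_0^2=1/(2B)\ge t^2$. We bound mutual information by the $\chi^2$-divergence and apply Lemma~\ref{lem:hyper}:
\begin{align*}
I(z;y)\le\sum_y\frac{a^2(t/t_0)^4\|\sT_{t_0}\phi_y\|_2^2}{\pi_y}\le4a^2B^2t^4\sum_y\pi_y^{1-1/B}\le8a^2B^2t^4 .
\end{align*}
The last step uses concavity and the fact that there are at most $2^B$ messages. The messages are independent given $z$, so together they carry at most $8ma^2B^2t^4\le d/100$ nats about $z$. By Fano's inequality, the probability of accuracy is at most $(d/100+\ln2)/(d/8)\le0.14$. Finally, $\rho^2d/4\ge c\frac dB\min\{\alpha^2,\alpha\sqrt{d/m}\}$. \qed

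\end{document}
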